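# Incidence Networks Without the Sparsity Mask: A Quadratic Gain and Its Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

An inhomogeneous incidence network stores its features in a tensor with one axis for faces of each size $1,\dots,D$. After every layer it erases the entries whose faces are not incident. We ask how much more expressive the same $2^D$-parameter layer becomes when this mask is removed. We consider nonlinear networks of any depth and width on the complete complex over $N\ge D^2$ nodes. We compare their ability to distinguish node-colored graphs with that of the $k$-pebble Weisfeiler–Leman test ($k$-WL). With the mask, the network is equivalent to $D$-WL. For $D=2$, removing the mask changes nothing. For $D\ge3$ and directed faces, the unmasked network is at least as strong as $k$-WL if and only if $k\le\binom D2+1$. For undirected faces the same limit applies. There we reach $k=D^2/4-O(D)$ on all graphs, and $k=\binom D2-O(\Delta D)$ on connected graphs of maximum degree $\Delta$, which is optimal up to the error term for $\Delta\ge16$.

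## 1 Introduction

An incidence tensor has far more entries than it uses. A node-edge-triangle tensor has an entry for every choice of a node, an edge and a triangle, but data is stored only where the node lies in the edge and the edge lies in the triangle. A layer that pools and broadcasts along the axes writes to all entries. The designer must therefore decide whether to keep the new entries or to *mask* them.

Albooyeh et al. (2019) mask them. They prove that two masked inhomogeneous layers (I-LAYERS) produce all linear features of a homogeneous layer (H-LAYER) of the same order $D$. The mask is essential to their proof. Without it, pooling over the sets of axes $P$ and $Q$ satisfies

$$\operatorname{Pool}_P\operatorname{Pool}_Q=\text{const}\cdot\operatorname{Pool}_{P\cup Q},$$

so a stack of linear I-LAYERS collapses to one layer.

With nonlinearities the comparison reverses, since an unmasked network can apply the mask itself. Removing the mask thus gives the strongest network that can be built from this tensor and this layer. How far does it improve on the comparison at equal order? That is, what is the largest order of homogeneous network that $D$ inhomogeneous axes can replace?

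We measure this with the Weisfeiler–Leman hierarchy, whose $k$-th level has the distinguishing power of general homogeneous networks of order $k$. An unmasked entry refers to as many as $1+2+\dots+D$ nodes, which suggests the answer $\binom{D+1}2$. Two things work against this. A layer can only pool over whole faces, so it cannot sum over one node of a face and keep the others. In addition, an undirected face does not record which of its nodes is which.

We show that the first restriction costs exactly $D-1$ levels. Directed faces reach level $\binom D2+1$, and an explicit pair of graphs shows that no depth or width reaches the next level. The second restriction costs at most a factor $2+o(1)$, and only $O(D)$ levels on connected graphs of bounded degree. Table 1 collects the results. They concern expressiveness and imply no saving in memory, since the unmasked tensor has $\Theta(N^{D(D+1)/2})$ entries.

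**Table 1:** Inhomogeneous incidence networks in the WL hierarchy, for $N\ge D^2$ nodes. The last row assumes $\Delta\ge16$.

| Order | Mask | Faces | Graphs | Largest $k$ matched | Least $k$ that bounds |
|---|---|---|---|---|---|
| $D=2$ | either | either | all | $2$ | $2$ |
| $D\ge3$ | yes | either | all | $D$ | $D$ |
| $D\ge3$ | no | directed | all | $\binom D2+1$ | $\binom{D+1}2$ |
| $D\ge3$ | no | undirected | all | between $\lfloor (D-1)^2/4\rfloor-9$ and $\binom D2+1$ | $\binom{D+1}2$ |
| $D\ge3$ | no | undirected | connected, degree $\le\Delta$ | between $\binom D2-O(\Delta D)$ and $\binom D2+1$ | at most $\binom{D+1}2$ |

## 2 Related Works

The unmasked layer is the exchangeable tensor layer of Hartford et al. (2018). Albooyeh et al. (2019) combine it with the mask and compare its linear features with those of the layers of Maron et al. (2018). Nonlinear networks built from the latter layers, with tensors of order $k$, have exactly the power of $k$-WL (Maron et al., 2019; Geerts, 2020).

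The closest architecture is the multi-cellular network of Eitan et al. (2025), which applies equivariant layers to tensors indexed by arbitrary tuples of cells. They show that it distinguishes all non-isomorphic complexes when the tensor order is unrestricted. Akbari et al. (2026) characterize WL tests on tuples of cells by counting logics and pebble games. Scheidt & Schweikardt (2023) relate a counting logic with hyperedge variables to generalized hypertree width. Networks on unordered node sets are studied by Morris et al. (2019) and Zhao et al. (2022). To our knowledge, the WL level reached by a tensor with one axis of each face size has not been determined before.

Our proofs use several known tools. The bijective pebble game is due to Hella (1996). The hard instances are those of Cai et al. (1992), in the form that Fürer (2001) used on grids. Moving their twisted edge as a robber who evades cops follows Dawar & Richerby (2007), and cops who occupy several vertices at once resemble the marshals of Gottlob et al. (2003). For undirected faces we name nodes by their membership in sets, as in separating systems (Katona, 1966), and by their distances to landmarks, as in metric dimension (Harary & Melter, 1976).

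## 3 Unmasked Incidence Networks for Graphs

A *graph* is a simple graph on $[N]=\{1,\dots,N\}$ with a color on each node. As in the theorems of Albooyeh et al. (2019), the axes range over all faces of the complete complex, and the graph enters through attributes. Throughout, $D\ge2$ and $N\ge D^2$.

**Definition 1 (Positions and flags).** An *undirected face* of size $j$ is a set of $j$ nodes. A *directed face* is a tuple of $j$ distinct nodes. A *position* $F=(F_1,\dots,F_D)$ consists of one face of each size, all undirected or all directed. It is a *flag* if $F_1\subset\dots\subset F_D$ as node sets. The *pattern* of a directed flag records which entries of its faces are equal.

The input I-TENSOR is zero outside the flags. At a flag it holds the constant $1$, the color of $F_1$, and a bit that says whether $F_2$ is an edge of the graph. For directed faces, each pattern has its own block of channels.

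Let $\operatorname{Pool}_P\mathbf Y(F)$ be the sum of $\mathbf Y$ over all positions that agree with $F$ outside the axes $P\subseteq[D]$. A layer is a map

$$\mathbf Y\mapsto\phi\Big(\sum_{P\subseteq[D]}(\operatorname{Pool}_P\mathbf Y)\,W_P\Big),$$

where the matrices $W_P$ mix channels and $\phi$ acts on each position separately. A *masked* network sets all non-flags to zero after each layer, and an *unmasked* network does not. The output is the sum of the last tensor over all positions.

Depth, width and $\phi$ are unrestricted. On a given pair of graphs, $\phi$ is evaluated at finitely many points, so it can always be replaced by a ReLU multilayer perceptron.

### 3.1 Pebble Interpretation

**Definition 2 ($k$-WL).** The bijective $k$-pebble game on graphs $G,G'$ uses $k$ pairs of pebbles. In each round, Spoiler picks up a pair and Duplicator chooses a bijection $\beta$ from the nodes of $G$ to those of $G'$. Spoiler then puts the pair on some $x$ and $\beta(x)$. Spoiler wins if the pebbles fail to define a color-preserving isomorphism between the induced subgraphs. We say that *$k$-WL distinguishes* $G$ and $G'$ if Spoiler can force a win.

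In this convention 2-WL is color refinement. A family of networks *matches* $k$-WL on a class of graphs if every pair in the class that $k$-WL distinguishes gets different outputs from some network. The family is *bounded by* $k$-WL if the converse holds. The class is that of all graphs unless stated otherwise.

An unmasked network obeys a similar game, in which there is one pebble pair for each face size and pooling over an axis picks up a whole face. The question is how many node pebbles these $D$ face pebbles are worth.

### 3.2 Does the mask matter for a node-edge matrix?

**Theorem 3.1** (No gain at order two). *For $D=2$, incidence networks match 2-WL and are bounded by it. This holds with or without the mask, for directed or undirected faces.*

*proof sketch.* A position holds a node and a pair of nodes. Pooling over either axis forgets one of the two, so the network learns nothing about their relation beyond incidence. See Appendix A.2.

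## 4 Higher Order Incidence Tensors

We first record the baseline.

**Claim 1.** *For every $D\ge2$, masked networks match $D$-WL and are bounded by it, for directed or undirected faces.*

### 4.1 The Limit

**Theorem 4.1** (Limit of the inhomogeneous layer). *For every $D\ge2$ there are two connected graphs of maximum degree at most $16$ that are distinguished by $\big(\binom D2+2\big)$-WL, but by no unmasked network of order $D$. This holds for directed and for undirected faces.*

*proof sketch.* The graphs differ by one twisted edge in a long grid with $\binom D2+1$ rows. The faces of sizes $1,\dots,D-1$ have too few nodes to block every row. While the largest face stays in place, the twist hides in a part of the grid that this face does not meet. When the largest face is picked up, the twist moves along a free row to a part that it will not meet next. See Appendix A.3.

### 4.2 Expressiveness

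**Theorem 4.2** (Directed faces attain the limit). *For $D\ge3$, unmasked networks with directed faces match $k$-WL if and only if $k\le\binom D2+1$.*

*proof sketch.* Keep axis $D-1$ free, and fill the other axes with $\binom D2+1$ nodes. To sum over one node, copy the rest of its face to the free axis and pool over the original axis. The copy always fits, even when the face has size $D$. See Appendix A.4.

For example, the 8-parameter layer on directed nodes, edges and triangles matches 4-WL but not 5-WL. With tetrahedra added, it matches 7-WL but not 8-WL.

**Theorem 4.3** (Undirected faces). *There is an absolute constant $C$ such that unmasked networks of order $D$ with undirected faces match $k$-WL, for $k\ge2$,*

*(a) on all graphs, if $k\le\lfloor(D-1)^2/4\rfloor-9$;*

*(b) on connected graphs of maximum degree at most $\Delta$, if $k\le\binom D2-C\Delta D$.*

*proof sketch.* A node can be named as the only common node of two faces. This uses two places per node and gives (a). For (b), we name only $O(\Delta D)$ nodes in this way and use them as landmarks. Every other pebbled node occupies one place, in a face where its distances to the landmarks identify it. As the pebbles move, both the landmarks and the assignment of nodes to faces must change. An exchange argument does this without losing the identity of any pebbled node, even when the faces are almost full. See Appendix A.5.

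Although an unmasked network misses some pairs at level $\binom D2+2$, it distinguishes others that require a higher level.

**Claim 2.** *For $D\ge3$, the least $k$ such that unmasked networks are bounded by $k$-WL is $\binom{D+1}2$, for directed or undirected faces.*

Claims 1 and 2 are proved in Appendices A.2 and A.6.

## Conclusion

Removing the mask has no effect on the distinguishing power of a node-edge matrix, but it raises the WL level of a higher order incidence tensor from $D$ to $\Theta(D^2)$. The level is exactly $\binom D2+1$ for directed faces. For undirected faces it is $D^2/2-O(D)$ on connected graphs with a fixed degree bound $\Delta\ge16$. On arbitrary graphs our bounds for undirected faces differ by a factor of about two, and we leave the constant open.

The results also support the mask as a design choice. A masked tensor with $\Theta(N^k)$ entries reaches level $k$. An unmasked tensor of order $D$ and the same size falls short of that level by at least $D-1$.

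## A Proofs

Write $T=\binom{D+1}2$ and $h=\binom D2+1=T-(D-1)$. Let $F[j\leftarrow E]$ denote $F$ with its $j$-th component replaced by $E$. A *partial isomorphism* is a color-preserving isomorphism between induced subgraphs.

### A.1 Equivalent positions

**Lemma 1.** *A pair of graphs distinguished with the mask is also distinguished without it. A pair distinguished with undirected faces is also distinguished with directed faces, in both the masked and the unmasked model.*

*Proof.* An unmasked network can carry the indicator of the flags in an extra channel and multiply by it inside $\phi$.

A directed network can add up its pattern blocks, which gives the undirected input at the underlying node sets. For a feature that depends only on these sets, directed pooling over $P$ equals undirected pooling times $\prod_{j\in P}j!$. The weights absorb this factor. ∎

**Lemma 2.** *Let $\mathcal R$ be a nonempty relation between positions of $G$ and positions of $G'$. Suppose that whenever $F\,\mathcal R\,F'$, the inputs at $F$ and $F'$ agree, and for each axis $j$ there is a bijection $\beta$ on faces of size $j$ with*

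$$F[j\leftarrow E]\ \mathcal R\ F'[j\leftarrow\beta(E)]\quad\text{for all }E.$$

*Then no unmasked network distinguishes $G$ and $G'$.*

*Proof.* Fix related $F,F'$ and a set $P$ of axes. Apply the hypothesis to the axes of $P$ one after another. This gives a bijection, contained in $\mathcal R$, between the positions summed by $\operatorname{Pool}_P$ at $F$ and those summed at $F'$. By induction on depth, related positions have equal features. The case $P=[D]$ shows that the outputs agree. ∎

For the converse, fix $G$ and $G'$. For positions in either graph, write $F\sim F'$ if all features of all unmasked networks agree on them. A *partial position* has faces on only some of the axes. Two partial positions on the same axes are *equivalent*, also written $\sim$, if they extend to equivalent positions. Removing the same axis from both clearly preserves equivalence.

**Lemma 3.** *Let $F\sim F'$ be partial positions.*

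1. *For each empty axis $j$ there is a bijection $\beta$ on faces of size $j$ with $(F,E)\sim(F',\beta(E))$ for all $E$. Moreover, $\sim$ is transitive on partial positions.*
2. *If axis 1 is present, then $F_1$ and $F'_1$ have the same color. If axis 2 is present, then $F_2$ is an edge if and only if $F'_2$ is.*
3. *Some bijection $\gamma$ of the nodes satisfies $\gamma(F_j)=F'_j$ on every axis present. For directed faces this holds entry by entry.*

*If no unmasked network distinguishes $G$ and $G'$, then every partial position of $G$ is equivalent to one of $G'$.*

*Proof.* There are finitely many positions. Running finitely many networks in parallel and applying a suitable $\phi$ therefore computes the indicator of any equivalence class. Summing this indicator over all positions proves the last assertion.

(1) Extend $F,F'$ to equivalent positions. Pooling the class indicators over axis $j$ shows that, for each class, equally many replacements of the $j$-th face lead into it on the two sides. This gives $\beta$. By repetition, *every* full extension of $F$ is equivalent to some extension of $F'$, and transitivity follows.

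(2) A single face extends to a flag. By (1), an equivalent face extends to a position with the same input.

(3) A node $x$ lies in $F_j$ exactly when $(x,F_j)$ extends to a flag. For directed faces, the pattern of that flag says which entry $x$ is. As in (2), this information is preserved by equivalence. If axis 1 is empty, we may therefore take $\gamma=\beta$ from (1). Otherwise, first find $\gamma$ for the other axes. The nodes $\gamma(F_1)$ and $F'_1$ lie in the same remaining faces of $F'$, at the same entries. If they differ, compose $\gamma$ with their transposition. ∎

An *internal move* fills or replaces one axis with a face whose nodes all occur on other axes. By Lemma 3, an internal move on one side of an equivalent pair can be answered by an internal move on the other side. For directed faces, the answer is the image of the new face under $\gamma$.

**Lemma 4.** *Let $D\ge3$, and let $x\ne y$ be nodes of a partial position. At most two internal moves, during which $x$ and $y$ stay on unchanged axes, make $\{x,y\}$ the node set of $F_2$.*

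*Proof.* If both nodes lie in $F_2$, there is nothing to do. If both occur on axes other than 2, one move suffices. Otherwise we may assume $x\in F_2$ and $y\notin F_2$. If $y$ occurs on an axis $j\ge3$, put $x$ on axis 1. If not, then $y$ is the node on axis 1, and we put the three nodes of $F_1$ and $F_2$ on axis 3. In both cases one more move suffices. ∎

**Lemma 5.** *Let $\approx$ be a nonempty relation between $k$-tuples of distinct nodes of $G$ and of $G'$. Suppose that whenever $u\approx u'$,*

*(i) the map $u_q\mapsto u'_q$ is a partial isomorphism, and*

*(ii) for each $p$ there is a bijection $\beta:[N]\setminus\{u_q:q\ne p\}\to[N]\setminus\{u'_q:q\ne p\}$ with $u[p\leftarrow x]\approx u'[p\leftarrow\beta(x)]$ for all $x$.*

*Then $k$-WL does not distinguish $G$ and $G'$.*

*Proof.* Duplicator maintains $u\approx u'$ with every pebble pair on some $(u_q,u'_q)$. After Spoiler picks up a pair, some index $p$ carries no pebble. Duplicator plays the bijection for $p$, extended by $u_q\mapsto u'_q$ for $q\ne p$. If Spoiler chooses one of these $u_q$, she keeps the tuples. Otherwise she replaces their $p$-th entries. ∎

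### A.2 Proofs of Claim 1 and Theorem 3.1

**Masked networks match $D$-WL.** By Lemma 1 we may use undirected faces. Identify a flag with the tuple $u$ such that $F_j=\{u_1,\dots,u_j\}$. Suppose that no masked network distinguishes $G$ and $G'$, and write $u\approx u'$ if all masked features agree. As in Lemma 3, class indicators are features and $\approx$ is nonempty.

For $j<D$, the value $\operatorname{Pool}_{\{j\}}\mathbf Y(u)-\mathbf Y(u)$ is $\mathbf Y$ at the tuple with $u_j$ and $u_{j+1}$ exchanged. Hence $\approx$ is preserved when both tuples are permuted in the same way. The input contains the color of $u_1$ and the adjacency of $u_1$ and $u_2$, so Lemma 5(i) holds. Pooling class indicators over axis $D$ gives (ii) for $p=D$, and permuting gives it for every $p$.

**Masked networks are bounded by $D$-WL.** By Lemma 1 we may use directed faces. Suppose Duplicator wins the $D$-pebble game. We show by induction on depth that two flags have equal features if their patterns agree and $F_D,F'_D$ form a winning placement of the pebbles.

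Consider pooling over $P$. Let $F_j$ be the largest face that is not pooled, with $j=0$ if there is none. Keep the pebbles on its nodes and replay the other $D-j$ pairs. Duplicator's strategy gives a bijection between ordered lists of $D-j$ further distinct nodes, and corresponding lists give winning placements.

For each such placement, the pebble map matches the flags on the pebbled nodes that extend the unpooled faces. Matched flags have equal features by induction. Every flag in the pooled sum is counted $(D-j)!$ times, so the sums agree. The case $j=0$ also gives equal outputs. This proves Claim 1.

**Theorem 3.1.** By Claim 1 and Lemma 1, it remains to bound the unmasked directed network. Suppose Duplicator wins with two pebble pairs. Say that two nodes, or two ordered pairs, have the same *type* if they form a winning placement. Her bijections show that the graphs have equally many nodes and pairs of each type. They also show that nodes of the same type begin equally many pairs of each type, and end equally many.

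Relate $(x,(a,b))$ to $(x',(a',b'))$ if the nodes $x,x'$ have the same type, the pairs have the same type, and

$$x=a\iff x'=a',\qquad x=b\iff x'=b'.$$

This relation is nonempty, and related positions have equal inputs. On axis 1, use a type-preserving bijection with $a\mapsto a'$ and $b\mapsto b'$. On axis 2, match pairs of each type separately among those that begin with $x$, those that end with $x$, and those that avoid $x$. Lemma 2 applies. ∎

### A.3 Proof of Theorem 4.1

**The graphs.** Let $B$ be a connected graph of minimum degree at least two. Define $G$ with nodes $(v,s)$, where $v$ is a vertex of $B$ and $s$ assigns bits with even sum to the edges at $v$. The node $(v,s)$ has color $v$. It is adjacent to $(w,t)$ if $e=vw$ is an edge of $B$ and $s_e=t_e$. For an edge $e$ of $B$, let $G_e$ be the same graph, except that the condition on this one edge becomes $s_e\ne t_e$.

If distinct edges $e,f$ meet at $v$, flipping the bits $s_e,s_f$ of all nodes of color $v$ is an isomorphism $G_f\to G_e$. Composing such maps gives the following fact.

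$(\ast)$ *If a connected subgraph $S$ of $B$ contains $e$ and $f$, then some color-preserving isomorphism $G_f\to G_e$ fixes every node whose color is not a vertex of $S$.*

Let $B$ be the grid with $h$ rows and $(D+1)h$ columns, divided into $D+1$ square *blocks*. Fix an edge $e_0$ and let $G'=G_{e_0}$. The two graphs have more than $D^2$ nodes.

A node of color $v$ has $2^{\deg w-2}$ neighbors of each adjacent color $w$. This number is between 1 and 4, so degrees are at most 16.

To see that the graphs are connected, take $v$ with $\deg v\ge3$. Two nodes of color $v$ that agree on some edge have a common neighbor. Given any two nodes of color $v$, some node of that color agrees with the first on one edge and with the second on another. Thus all nodes of color $v$ lie in one component, and every node has a walk to one of them.

**Spoiler wins with $h+1$ pairs.** Number the vertices of $B$ column by column, so that adjacent vertices differ by at most $h$. Spoiler pebbles the nodes $(v,0)$ of $G$ in this order, always reusing the oldest pebble. The two ends of every grid edge are pebbled together at some time.

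If Duplicator survives, her answers $(v,s^v)$ satisfy, modulo 2,

$$s^v_e+s^w_e=\begin{cases}1&\text{if }e=e_0,\\0&\text{otherwise,}\end{cases}\qquad\text{for every edge }e=vw.$$

The left sides sum to 0, because each $s^v$ has even sum. The right sides sum to 1, a contradiction.

**The network fails.** By Lemma 1 we may use directed faces. A face *occupies* the grid vertices that are colors of its nodes. Call a vertical edge $e$ *safe* for $F$ if

- no face of $F$ occupies a vertex in the column of $e$, and
- $F_D$ occupies no vertex in the block of $e$.

We use one count repeatedly: the faces $F_1,\dots,F_{D-1}$ occupy at most $h-1$ vertices. They therefore miss some row of the grid and some column of each block. Since $F_D$ misses some block, every position has a safe edge.

Let $F\,\mathcal R\,F'$ if $F'=\varphi(F)$ for a color-preserving isomorphism $\varphi:G_e\to G'$ with $e$ safe for $F$. By $(\ast)$ this relation is nonempty. The graphs $G$ and $G_e$ agree on the nodes of $F$, so related positions have equal inputs.

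Fix such $F,F',e,\varphi$ and an axis $j$. Let $b$ be the tuple of colors of a new face on that axis. Safety for the new position depends on the new face only through $b$. We find an edge $f$ that is safe for the new position, and a connected subgraph containing $e$ and $f$ that the other $D-1$ faces do not occupy.

- Suppose $j<D$. The block of $e$ still avoids $F_D$, so it has a column that the new position does not occupy. Choose $f$ in that column. Some row is unoccupied within the block, and it joins the columns of $e$ and $f$.
- Suppose $j=D$. Choose any edge $f$ that is safe for the new position. Some full row avoids $F_1,\dots,F_{D-1}$, and it joins the columns of $e$ and $f$.

Composing $\varphi$ with the map from $(\ast)$ gives an isomorphism $\varphi_b:G_f\to G'$ that agrees with $\varphi$ on the other faces. For a face $E$ with color tuple $b$, set $\beta(E)=\varphi_b(E)$. Each $\varphi_b$ permutes the faces with color tuple $b$, so $\beta$ is a bijection. It satisfies $F[j\leftarrow E]\ \mathcal R\ F'[j\leftarrow\beta(E)]$, and Lemma 2 completes the proof. ∎

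### A.4 Proof of Theorem 4.2

Theorem 4.1 excludes $k>h$. Suppose that no unmasked directed network distinguishes $G$ and $G'$. We verify the hypotheses of Lemma 5 with $k=h$.

The axes other than $D-1$ have exactly $h$ entries in total. Fill them, in a fixed order, with a tuple $u$ of distinct nodes, and call the resulting partial position $F(u)$. Put $u\approx u'$ if $F(u)\sim F(u')$. By Lemma 3 this relation is nonempty.

**Condition (i).** An internal move puts any $u_p$ on axis 1, unless it is already there. Lemma 4 puts any pair $u_p,u_q$ on axis 2. The answers in $G'$ are $u'_p$ and the pair $u'_p,u'_q$. By Lemma 3(2), colors and adjacencies agree.

**Condition (ii).** Let entry $p$ lie on axis $j$. The other $j-1$ nodes of this face fit into a face $E$ of size $D-1$. Add $E$ on the empty axis, and let $E'$ be an answer. By Lemma 3(3), the corresponding nodes of $u'$ occur at the same entries of $E'$.

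Now remove axis $j$ and take the bijection for this axis from Lemma 3(1). Consider the faces obtained from the old $j$-th face by replacing $u_p$ with some $x\notin\{u_q:q\ne p\}$. They are characterized by two conditions:

- their other entries equal the specified entries of $E$;
- their new entry does not occur on an axis outside $\{j,D-1\}$.

Both conditions concern only equalities between entries. By Lemma 3(3), the bijection maps these faces onto the corresponding faces in $G'$. It therefore induces a bijection $x\mapsto\beta(x)$. Removing $E$ and $E'$ gives $u[p\leftarrow x]\approx u'[p\leftarrow\beta(x)]$. ∎

### A.5 Proof of Theorem 4.3

Faces are now undirected. Suppose that no unmasked network distinguishes $G$ and $G'$. We construct a winning strategy for Duplicator.

#### A.5.1 Fixed nodes

A *configuration* is a partial position with axes 1 and 2 empty. Write $(u,F)$ for the configuration $F$ with $u$ added on axis 1. We say that $F$ *fixes* the node $u$ of $G$ if no other node $v$ of $G$ has $(v,F)\sim(u,F)$.

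Let $F\sim F'$, with $F'$ in $G'$, and let $F$ fix $u$. By Lemma 3(1), exactly one node $u'$ satisfies $(u,F)\sim(u',F')$. Call it the *partner* of $u$. If $F$ and $F'$ are extended to equivalent configurations, then $u$ remains fixed and keeps its partner.

For a set $W$ of nodes, a *$W$-cell* is a class of nodes with the same distance to each member of $W$.

**Lemma 6.** *The partner map is a partial isomorphism. A configuration $F$ fixes $u$ in each of the following cases.*

1. *Two faces of $F$ intersect exactly in $u$.*
2. *$F$ fixes all nodes of $W\cup Z$, and $u$ lies in a face whose other nodes are each in $Z$ or outside the $W$-cell of $u$.*

*Proof.* Let $(u,F)\sim(u',F')$, with $F'$ in either graph, and let $v\ne u$. We first find $v'\ne u'$ such that $(v,F)\sim(v',F')$ and $u'v'$ is an edge exactly when $uv$ is.

Add $\{u,v\}$ on axis 2. By Lemma 3, the answer is a pair $\{u',v'\}$ with the same adjacency. Remove axis 1 and take the bijection for that axis, which maps $\{u,v\}$ onto $\{u',v'\}$. If it sends $v$ to $v'$, we are done. Otherwise

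$$(v,F)\sim(u',F')\sim(u,F)\sim(v',F'),$$

and we are done again.

If $u$ and $v$ are fixed, then $v'$ is the partner of $v$. With Lemma 3(2), this shows that the partner map is a partial isomorphism.

Now suppose $(u,F)\sim(v,F)$ within $G$. Then $u$ and $v$ lie in the same faces of $F$, which proves case 1. Let $w$ be fixed. The first part of the proof converts a path from $u$ to $w$, one step at a time, into a walk of the same length from $v$ to $w$. By symmetry, $u$ and $v$ have the same distance to $w$. In case 2, therefore, either $v=u$ or $v\in Z$. If $v\in Z$, then $v$ is fixed, and again $v=u$. ∎

A *$U$-path* is a sequence of configurations in $G$ that all fix every node of $U$, each obtained from the previous one by adding or removing a face. The next lemma reduces the game to finding such paths in one graph.

**Lemma 7.** *Suppose that, for each node set $U$ with $|U|<k$, certain configurations are declared ready for $U$. Assume that they fix $U$ and leave axes 3 and 4 empty, and that some configuration is ready for $\emptyset$.*

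*Assume also the following. Let $F$ be ready for $U$, and let $F^+$ add faces on axes 3 and 4 that intersect exactly in a node $x$. Then for every $U'\subseteq U\cup\{x\}$ with $|U'|<k$, some $U'$-path leads from $F^+$ to a configuration ready for $U'$.*

*Then Duplicator wins the $k$-pebble game.*

*Proof.* Let $U$ be the set of pebbled nodes of $G$ just after Spoiler picks up a pair. Duplicator maintains configurations $F\sim F'$ such that $F$ is ready for $U$ and the pebbles in $G'$ lie on the partners. The last assertion of Lemma 3 gives the initial pair.

She plays the bijection $\beta$ for axis 1. When Spoiler chooses $x$, she extends $(x,F)$ by two faces meeting exactly in $x$, answers them from $(\beta(x),F')$, and removes axis 1. The resulting configuration $F^+$ fixes $U\cup\{x\}$, and the partner of $x$ is $\beta(x)$. By Lemma 6 she has not lost.

When Spoiler next picks up a pair, leaving $U'$, she follows the $U'$-path. In $G'$ she answers additions by Lemma 3(1) and copies removals. Partners of nodes in $U'$ do not change, so the invariant is restored. ∎

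#### A.5.2 Proof of statement (a)

Let $5\le m<D$. Call a pair of distinct axes $a,b\in\{5,\dots,m\}$ *allowed* if $a+b>m$. In $[m]$ there are $\lfloor m^2/4\rfloor$ pairs with sum greater than $m$, and each $a$ belongs to at most $a$ of them. Discarding axes 1 to 4 therefore leaves at least

$$r(m)=\lfloor m^2/4\rfloor-10$$

allowed pairs.

A *bank holding $R$* consists of faces on axes $5,\dots,m$, together with an assignment of distinct allowed pairs to the nodes of $R$. Each node of $R$ lies in exactly the two bank faces of its pair, and every other node lies in at most one bank face. Such a bank exists whenever $|R|\le r(m)$, since we can pad the faces with distinct unused nodes. It fixes $R$ by Lemma 6(1).

**Lemma 8.** *Suppose axis $D$ is empty and $|R'|\le r(m)$. A bank holding $R$ can be changed into a bank holding $R'$ along an $(R\cap R')$-path that alters only the bank axes and axis $D$, and ends with axis $D$ empty.*

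*Proof.* We rewrite one bank face $F_j$ in four steps. First put on axis $D$ the face $F_j$, padded with nodes that lie in no bank face. Then remove $F_j$, add its replacement, and remove the face on axis $D$. The copy meets every other bank face exactly as the old $F_j$ did. Hence a node that is the intersection of its two bank faces both before and after the rewrite is fixed throughout.

Make two passes over the bank faces. In the first, replace every node outside $R\cap R'$ with a node that lies neither in $R'$ nor in any current bank face. Then assign unused allowed pairs to the nodes of $R'\setminus R$. In the second pass, insert these nodes in place of padding. There is room, because axis $j$ belongs to at most $j$ allowed pairs.

After each rewrite, every node of $R\cap R'$ is still the only common node of its two faces. Unused nodes are always available, since $\binom D2+D^2/4+D\le D^2\le N$. ∎

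For (a), the hypothesis $k\ge2$ forces $D\ge8$. Take $m=D-1$. It suffices to treat $k=r(m)+1$. Declare a configuration ready for $U$ if it is a bank holding $U$.

To pass from $F^+$ to a configuration ready for $U'$, apply Lemma 8. The nodes of $U\cap U'$ stay fixed, and $x$ is fixed by axes 3 and 4. Finally remove these two axes. Lemma 7 applies with $k=\lfloor(D-1)^2/4\rfloor-9$. ∎

#### A.5.3 Proof of statement (b)

**Lemma 9.** *Let $G$ be connected with maximum degree at most $\Delta$. For every node set $U$ and integer $c\ge1$, there is a set $W$ of at most $(\Delta+1)|U|/c$ nodes such that each $W$-cell contains at most $c$ nodes of $U$.*

*Proof.* We delete nodes from $U$ in rounds. While more than $c$ remain, take a ball of least radius $\rho$ that contains more than $c$ of them. It exists by connectivity, and $\rho\ge1$. This ball is covered by at most $\Delta+1$ balls of radius $\rho-1$. One of these contains more than $c/(\Delta+1)$ remaining nodes, and by minimality it contains at most $c$. Delete those nodes and add the center of that ball to $W$.

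There are at most $(\Delta+1)|U|/c$ rounds. Nodes in one $W$-cell belong to the same chosen balls. They are therefore all deleted in the same round, or all left at the end. Each of these groups has at most $c$ nodes. ∎

**Parameters.** Put $c=\lfloor D/16\rfloor$ and $\ell=16(\Delta+1)D$. Let $m$ be the least positive integer with $r(m)\ge D+2\ell$, and put

$$M=\binom D2-\binom{m+1}2 .$$

Since $\binom{m+1}2=O(\Delta D)$, a large absolute constant $C$ gives $M\ge\binom D2-C\Delta D$. Enlarging $C$ makes the right side negative whenever $D<16$ or $M<D^2/4$, and in these cases there is nothing to prove.

We may thus assume $D\ge16$ and $M\ge D^2/4\ge4cD$. Then $m<D-1$, and $M$ is the total size of the faces on axes $m+1,\dots,D-1$. We apply Lemma 7 with $k=M$. Since $c\ge D/32$, Lemma 9 gives $|W|\le\ell$ whenever $|U|<M$.

**Ready configurations.** Fix a set $Z$ of $D$ nodes. Each axis $j$ with $m<j<D$ carries a *list* $L_j$, which is a set of at most $j$ nodes outside $Z$. Its face is $L_j$ padded with nodes of $Z$. The list is *full* if $|L_j|=j$. It is *$W$-proper* if no two of its nodes share a $W$-cell.

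A configuration consisting of a bank and these lists is ready for $U$ if, for some $W$ with $|W|\le\ell$,

- every $W$-cell contains at most $c$ nodes of $U$;
- the bank holds $Z\cup W$;
- the lists partition $U\setminus Z$ and are $W$-proper.

Such a configuration fixes $U$ by Lemma 6. One exists for $U=\emptyset$, with $W=\emptyset$.

A list can be rewritten in the same four steps as a bank face, with the copy on axis $D$ padded from $Z$. Suppose the old and new lists are $W$-proper and $Z\cup W$ is fixed. Then Lemma 6(2) shows that the nodes common to both lists stay fixed.

**The path.** Start from $F^+$, and keep $x$ fixed by axes 3 and 4 until the end.

*Step 1: add new landmarks.* Delete the nodes outside $U'$ from the lists. Choose $W'$ for $U'$ by Lemma 9, and use Lemma 8 to make the bank hold $Z\cup W\cup W'$. The set $Z\cup W$ stays fixed, and hence so does $U'$.

*Step 2: reassign the nodes.* Call two distinct nodes of $U'$ *mates* if they share a $W$-cell or a $W'$-cell. A $W$-cell contains at most $c+1$ nodes of $U'$, and a $W'$-cell contains at most $c$. Thus each node has at most $2c-1$ mates. A node is *settled* if it lies in a list that contains none of its mates.

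Suppose a list is not full and contains neither $v$ nor a mate of $v$. We can *transfer* $v$ to it by first adding $v$ there and then deleting $v$ from its old list, if it has one. All lists remain $W$-proper, and $U'$ stays fixed. The transfer settles $v$ and unsettles no other node.

We show that transfers can settle any $u\in U'\setminus Z$. Call a list *open* if it contains neither $u$ nor a mate of $u$. At most $2c$ lists are not open. If some open list is not full, transfer $u$ to it.

Otherwise all open lists are full, and together they contain at least

$$M-2cD\ge2cD$$

nodes. Since $|U'|<M$, some list $L_i$ is not full. At most $2c|L_i|<2cD$ nodes lie in $L_i$ or have a mate there. Hence some node $v$ in an open list $L_j$ can be transferred to $L_i$. After this transfer, $L_j$ is open and not full, and we transfer $u$ to it.

Settle every node of $U'\setminus Z$ in this way. The lists now partition $U'\setminus Z$ and are $W'$-proper.

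*Step 3: drop the old landmarks.* Use Lemma 8 to make the bank hold $Z\cup W'$. This set stays fixed, so $U'$ stays fixed by Lemma 6(2). Remove axes 3 and 4. The result is ready for $U'$, and Lemma 7 completes the proof. ∎

### A.6 Proof of Claim 2

**$T$-WL bounds the network.** By Lemma 1 we may use directed faces. Suppose Duplicator wins the $T$-pebble game, and relate two positions if their entries form a winning placement. This relation is nonempty, and related positions have equal inputs.

Replaying the $j$ pebble pairs of axis $j$ one at a time gives a bijection on $[N]^j$ that leads to winning placements. It preserves equalities between entries, so it restricts to a bijection on directed faces. Lemma 2 applies.

**$(T-1)$-WL does not.** Apply the construction of Appendix A.3 to the complete graph $B=K_T$. The nodes $(v,0)$ form a $T$-clique in $G$. A $T$-clique in $G'=G_{e_0}$ would contain one node of each color, and the parity sum in Appendix A.3 rules this out.

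With $T-1$ pairs, Duplicator maintains a color-preserving isomorphism $\varphi:G_e\to G'$ that matches the pebbles, where some endpoint $z$ of $e$ is not the color of a pebbled node. The pebbles then define a partial isomorphism from $G$ to $G'$.

After a pair is picked up, at most $T-2$ colors are pebbled, so there is a second unpebbled color $z'$. Put $f=zz'$. If $f\ne e$, flip the bits of $e$ and $f$ at $z$, and otherwise change nothing. This turns $\varphi$ into an isomorphism $\varphi':G_f\to G'$ that agrees with $\varphi$ outside color $z$. Duplicator plays $\varphi'$. Whichever node Spoiler chooses, one endpoint of $f$ remains unpebbled, so the invariant holds. Thus $(T-1)$-WL does not distinguish $G$ and $G'$.

Suppose that no unmasked undirected network distinguishes them either. Partition a $T$-clique of $G$ into faces of sizes $1,\dots,D$. By Lemma 3, some position of $G'$ is equivalent to this one, and it also covers $T$ nodes. Two of these nodes are not adjacent. Use Lemma 4 to put them on axis 2 by internal moves. The answers in $G$ are internal moves, so they stay inside the clique and put an edge on axis 2. This contradicts Lemma 3(2).

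Hence an undirected network distinguishes the pair, and by Lemma 1 so does a directed one. ∎
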